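\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}^p(\mathcal{T})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ID}{\mathrm{GMFID}}
\newcommand{\ED}{\mathrm{GMFED}}

\title{\bf A Short Consistency Proof for Global Depths of Irregularly
Observed Multivariate Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uniform consistency theorem of Qu, Dai and Genton for global integrated
and extremal depths is corrected and given a short proof. It cannot be proved
verbatim: its integrated part fails in every model, and its extremal part can
fail once the pointwise depths are estimated. The corrected statements remain
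almost sure and uniform over all continuous curves, and both follow in a few
lines from one compactness lemma. The extremal depth is handled through a single
number per curve, its smallest pointwise depth, so no assumption on crossings
is needed. Its limiting error is at most the largest atom in the law of this
number. The extremal statement with population pointwise depths is proved as
printed. Counterexamples explain the corrections.
\end{abstract}

\noindent{\bf Keywords:} Extremal depth, Infimal depth, Integrated depth,
Irregular design, Uniform consistency

\section{Introduction}

A functional depth ranks curves from the most central to the most outlying.
Medians, central regions and outlier rules are read off this ranking, so one
wants the sample depth to approach the population depth for all curves at once.

Three types of functional depth are built from pointwise depths. First,
integrated depths average them over time (Fraiman and Muniz 2001, Claeskens et
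al.\ 2014). Their consistency was studied by Nagy, Gijbels, Omelka and Hlubinka
(2016) and, for discretely observed curves, by Nagy, Gijbels and Hlubinka (2016).
Second, infimal depths take their minimum (Mosler and Polyakova 2012); see
Gijbels and Nagy (2015) for consistency. Third, the extremal depth compares the
left tails of their distributions over time (Narisetty and Nair 2016).
Qu, Dai and Genton (2022), henceforth QDG, adapted the first and third types to
irregular grids. They obtained the global multivariate functional integrated
depth (GMFID) and extremal depth (GMFED). Their main result, Theorem~3, asserts
that both sample depths converge almost surely, uniformly over all continuous
curves.

That assertion needs three corrections. 1) The sample GMFID looks at a curve at
finitely many times only. One must either average over the bins between these
times or take the supremum over an equicontinuous family. 2) The printed time
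weights contain an extra bin length and converge to the uniform density instead
of the design density. 3) With estimated pointwise depths, GMFED can be
inconsistent if the smallest pointwise depth of a random curve has an atom. In
addition, the versions that use the distribution or covariance of each bin need
a design condition, without which bins can be empty or filled by one curve.

This paper proves the corrected theorem. The normalization cancels from every
pointwise depth by affine invariance, and compactness of the time interval makes
these depths converge uniformly in time and location. Integration then gives the
result for GMFID, and taking a minimum gives it for GMFED. Crossings are never
counted. Convergence of bin means and covariances, the preliminary lemma of QDG,
matters only for the volume weights, and we prove what is needed there.

Several ingredients are borrowed. Interpolating the curves goes back to Claeskens
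et al.\ (2014). Weak convergence of their empirical law is the theme of Nagy,
Gijbels and Hlubinka (2016), and we obtain it by the argument of Varadarajan
(1958). Bounding a functional error by pointwise errors is standard in the
consistency papers above. Narisetty and Nair (2016, Section~2.2) noted that a
smaller minimal depth makes a curve more extreme. Their Proposition~2 is the
closest precedent for our extremal result; as we recall them, its conditions
exclude ties in minimal depth and also bound the crossings. We have not consulted
their appendix or the supplement of QDG, so our comparisons rest on the main texts.

Section~\ref{s:def} gives the definitions and results, Section~\ref{s:ex} the
counterexamples, and Section~\ref{s:disc} a discussion. The proofs follow in the
Supplementary Material.

\section{Definitions and Consistency of Multivariate Functional Depths}
\label{s:def}

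\subsection{Notation}

Let $\T$ be a compact interval of length $|\T|$, and let $\C$ be the space of
continuous maps $\T\to\R^p$ with the supremum norm. Let $Y,Y_1,Y_2,\ldots$ be
i.i.d.\ with law $P$ on $\C$. Write $F_t$, $\mu(t)$ and $\Sigma_t$ for the law,
mean and covariance of $Y(t)$. As in QDG, $Y$ is mean-square continuous,
$\Sigma_t$ is positive definite, and $\Sigma_t^{-1/2}\{Y(t)-\mu(t)\}$ has the same
law $F_{\mathcal S}$ for every $t$. As in the statement of their theorem, the data
are values of the continuous curves $Y_i$. We write $F(f)=\int f\dd F$ and denote
weak convergence by $\Rightarrow$.

\subsection{Population Definitions}

We keep the labels of QDG and list only the parts of their conditions that we
use, in the form in which we read them.

\medskip\noindent{\bf Condition (A).} The multivariate depth $D(x;F)\in[0,1]$ is
jointly measurable, affine invariant, and tends to $0$ as $|x|\to\infty$.

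\medskip\noindent{\bf Condition (B.1).} The design density $g$, with cdf $G$, is
continuous and positive on $\T$.

\medskip\noindent{\bf Condition (C).} Each $F_t$ is absolutely continuous and has
a unique deepest point.

\medskip\noindent{\bf Condition (D).} If laws $\nu_n$ satisfy
$\nu_n\Rightarrow F_t$, then $\sup_x|D(x;\nu_n)-D(x;F_t)|\to0$. For volume weights
at level $\beta>0$, the set $\{D(\cdot\,;F_{\mathcal S})=\beta\}$ has volume zero
and $\{D(\cdot\,;F_{\mathcal S})>\beta\}$ has positive volume.

\medskip
Thus absolute continuity refers to the marginals, and the null level set of QDG
is understood to be Lebesgue null. Positive volume is needed to define the
weights. Under (C), the halfspace depth has the continuity required in (D)
(Ranga Rao 1962).

Put $d(t,x)=D(x;F_t)$. By (A), this is also the depth of the normalized point
with respect to $F_{\mathcal S}$. For $X\in\C$, let
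\[
\Psi_X(r)=\int_\T\mathbf 1\{d(t,X(t))\le r\}\dd t,\qquad
m(X)=\inf_{t\in\T}d(t,X(t)).
\]
If $\Psi_X\ne\Psi_{X'}$, let $r^*=\inf\{r:\Psi_X(r)\ne\Psi_{X'}(r)\}$. Following
Narisetty and Nair (2016), $X\prec X'$ means that $\Psi_X>\Psi_{X'}$ on some
interval $(r^*,r^*+\delta)$. Also, $X\succeq X'$ means that $X'\prec X$ or
$\Psi_X=\Psi_{X'}$.

QDG cite this order but print a narrower rule for $X\prec X'$, namely $0<r^*<1$
and $\Psi_X(r^*)>\Psi_{X'}(r^*)$. This \emph{printed order} cannot rank two
distinct continuous depth cdfs, and we use it only where we say so.

\begin{definition}[Global Depths, Population Version]
For $X\in\C$,
\[
\ID(X)=\int_\T d(t,X(t))\,w(t)\dd t,\qquad \ED(X)=P(X\succeq Y).
\]
Here $w=g$ for time weights. For volume weights $w=1/|\T|$, since the depth
region of $F_{\mathcal S}$ does not depend on $t$.
\end{definition}

QDG also write $\ED(X)$ as $1-P(X\prec Y)$. Everything below holds for either
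formula.

\subsection{Finite Sample Definitions}

\noindent{\bf Condition (B.2).} The times $t_{i,k}$, $i,k\ge1$, are i.i.d.\ with
density $g$ and independent of the curves. At sample size $N$, curve $i$ is seen
at $t_{i,1},\ldots,t_{i,T_i}$, where the numbers $T_i=T_i(N)$ are nonrandom and
$\min_{i\le N}T_i\to\infty$.

\medskip
Let $n=\sum_{i\le N}T_i$ and $K=\lfloor n/N\rfloor$. The nodes are
$t_j=G^{-1}(j/K)$ for $0\le j\le K$, with $t_{K+1}=t_K$. The bins are
$B_j=(t_{j-1},t_j]$, with $t_0$ added to $B_1$. The $n_j$ observations made in
$B_j$ have empirical law $\widehat F_j$ and covariance matrix $Q_j$.

The sample law $F_{N,t}$ at time $t$ can be read in several ways, and we cover
three. Let $\widetilde Y_1,\ldots,\widetilde Y_N$ be either the curves themselves
or their linear interpolants, extended as constants to the ends of $\T$. Let
$P_N$ be their empirical law. Then $F_{N,t}$ is either the marginal of $P_N$ at
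$t$, or the \emph{bin law} $\widehat F_j$ with $t\in B_j$.

Put $d_N(t,x)=D(x;F_{N,t})$. The normalization of QDG applies one affine map, with
matrix $Q_j^{-1/2}$, to both $x$ and $F_{N,t}$. By (A) it leaves $d_N$ unchanged.
It survives only in the volume of the normalized depth region,
\[
v_j=(\det Q_j)^{-1/2}\,\vol\{x:d_N(t_j,x)>\beta\}.
\]
The weights $w_1,\ldots,w_K$ sum to one and are given by
\[
w_j\propto n_j\quad\text{(time weights)},\qquad
w_j\propto v_j\,(t_{j+1}-t_{j-1})\quad\text{(volume weights)}.
\]
The \emph{printed time weights} of QDG are $w_j\propto n_j(t_{j+1}-t_j)$. In each
case let $\widehat w(t)=w_j/|B_j|$ for $t\in B_j$.

\begin{definition}[Global Depths, Finite Sample Version]
The sample integrated depth and its bin-averaged form are
\[
\ID_N(X)=\sum_{j=1}^K d_N(t_j,X(t_j))\,w_j,\qquad
\overline{\ID}_N(X)=\int_\T d_N(t,X(t))\,\widehat w(t)\dd t.
\]
The sample extremal depth is
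$\ED_N(X)=N^{-1}\sum_{i\le N}\mathbf 1(X\succeq_N\widetilde Y_i)$, where
$\succeq_N$ is defined like $\succeq$, with $d_N$ in place of $d$.
\end{definition}

QDG identify their sample GMFED with their local sample depth, which uses $d_N$.
The formula in their Definition~4, however, shows the population law. For that
literal reading we put
$\ED_N^\circ(X)=N^{-1}\sum_{i\le N}\mathbf 1(X\succeq Y_i)$.

The next condition is not in QDG. We impose it only when bin laws or volume
weights are used.

\medskip\noindent{\bf Condition (B.3).} For some constant $L$,
$\max_{i\le N}T_i\le LK$. Moreover, $\log K=o(N)$.

\subsection{Consistency of Finite Sample Depths}

In this subsection, assume (A), (B.1), (B.2), (C) and (D), together with (B.3)
where it applies. Limits are taken as $N\to\infty$.

\begin{lemma}[Consistency of the pointwise depths]\label{l:point}
The function $d$ is uniformly continuous on $\T\times\R^p$. Almost surely,
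$P_N\Rightarrow P$ and
\[
\varepsilon_N:=\sup_{t\in\T}\,\sup_{x\in\R^p}|d_N(t,x)-d(t,x)|\to0.
\]
\end{lemma}

\begin{lemma}[Consistency of the weights]\label{l:weight}
For time weights and volume weights, $\int_\T|\widehat w-w|\to0$ almost surely.
For the printed time weights, this holds with $1/|\T|$ in place of $w$.
\end{lemma}

\begin{theorem}[Consistency of the sample depths]\label{t:main}
The following hold almost surely.

\smallskip\noindent
1) With time weights or volume weights,
\[
\sup_{X\in\C}|\overline{\ID}_N(X)-\ID(X)|\to0.
\]
Also, $\sup_{X\in\mathcal E}|\ID_N(X)-\ID(X)|\to0$ for every equicontinuous
family $\mathcal E\subset\C$, bounded or not.

\smallskip\noindent
2) The extremal depth satisfies
\[
\limsup_{N\to\infty}\,\sup_{X\in\C}|\ED_N(X)-\ED(X)|\le\max_r P\{m(Y)=r\}.
\]
In particular, it is uniformly consistent if $m(Y)$ has no atoms.

\smallskip\noindent
3) With the printed order in both depths, and with no assumption on $m(Y)$,
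\[
\sup_{X\in\C}|\ED_N^\circ(X)-\ED(X)|\to0.
\]
\end{theorem}

\section{Counterexamples}\label{s:ex}

\subsection{Integrated Depth}

Let $\theta$ be the deepest point of $F_{\mathcal S}$. Since it is unique,
$c=D(\theta;F_{\mathcal S})>0$. For a nonempty closed set $Z\subset\T$ and a unit
vector $e$, define
\[
X_s(t)=\mu(t)+\Sigma_t^{1/2}\theta+s\,\mathrm{dist}(t,Z)\,e,\qquad s\ge0.
\]
By (A), $d(t,X_s(t))\to c\,\mathbf 1_Z(t)$ as $s\to\infty$.

First take $Z=\{t_1,\ldots,t_K\}$. Then $\ID_N(X_s)$ does not depend on $s$,
whereas $\ID(X_0)=c$ and $\ID(X_s)\to0$. For every $N$, every sample and every
choice of weights, therefore,
\[
\sup_{X\in\C}|\ID_N(X)-\ID(X)|\ge c/2.
\]
So part 1 of Theorem~3 of QDG fails in every model.

Next let $g$ be nonconstant, take $Z=\{g\ge1/|\T|\}$, and use the printed time
weights. Lemma~\ref{l:weight} and the proof of Theorem~\ref{t:main} give, almost
surely,
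\[
\lim_{N\to\infty}\{\ID(X_s)-\ID_N(X_s)\}
=\int_\T d(t,X_s(t))\{g(t)-1/|\T|\}\dd t.
\]
As $s\to\infty$, the right side tends to $c\int_\T(g-1/|\T|)_+>0$. These weights
are thus inconsistent even at a single fixed curve.

\subsection{Extremal Depth}

Let $p=1$, $\T=[0,1]$ and $Y(t)=\cos\{2\pi(t+U)\}$, with $U$ uniform on the circle
$\R/\mathbb Z$. Use the halfspace depth $D(x;F)=\min\{F(x),1-F(x-)\}$, the curves
$\widetilde Y_i=Y_i$, and their empirical marginals. Every $F_t$ is the arcsine
law, which has a density and a unique median and gives no mass to level sets of
the depth. Any two sample curves cross twice, so the crossing Condition~(E) of QDG
holds. Their Glivenko--Cantelli conditions over convex sets hold too, since convex
subsets of $\R$ are intervals.

All paths have the same depth cdf $\Psi$, so $\ED(Y_i)=1$ for every $i$. The
sample depth cdf of $Y_i$ vanishes below $1/N$. On $[1/N,2/N)$ it equals the time
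for which $Y_i$ is the highest or lowest curve. Now $Y_i$ is highest when $U_i$ is
the sample point nearest to $-t$, and lowest when it is nearest to $1/2-t$. The
total time is hence the sum of the two spacings adjacent to $U_i$. For $N\ge3$
these sums are almost surely distinct, so the curve with the largest sum has
$\ED_N=1/N$. Under either order,
\[
\sup_{X\in\C}|\ED_N(X)-\ED(X)|\ge1-1/N.
\]
Here $m(Y)=0$ almost surely, and the bound in part 2 of Theorem~\ref{t:main} is
attained.

\subsection{Bin Construction}

If all $T_i$ equal $K$, the expected number of empty bins is $K(1-1/K)^{NK}$. It
diverges when $\log K\ge2N$, and an empty bin has no $\widehat F_j$ or $Q_j$. If
instead $T_1=N^4$ and the other $T_i$ equal $N$, there are at least $N^3$ bins, of
which at most $N^2$ see a curve other than $Y_1$. For curves that are constant in
time, $Q_j$ is then zero or undefined in all remaining bins. Some restriction like
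(B.3) is therefore required, although we do not claim that ours is the weakest.

\section{Discussion}\label{s:disc}

Both depths are controlled by the one error $\varepsilon_N$. The left-tail
comparison in the extremal depth serves only to break ties in the infimal depth
$m$, which is why crossings play no role. Indeed, if $m(Y)$ has a continuous cdf
$H$, then \eqref{e:sandwich} below gives $\ED(X)=H\{m(X)\}$.

Two questions are left open here. One is whether every atom of $m(Y)$ destroys
uniform consistency. The other concerns the computational version in Section~2.4
of QDG, which pools and subsamples robustly normalized data and lies outside both
their theorem and ours.

\section*{Supplementary Material: Proofs}

We use three textbook facts.
\begin{itemize}
\item[(F1)] \emph{Bernstein's inequality} (Vershynin 2018, Section~2.8). If
$Z_1,\ldots,Z_N$ are independent and $\E e^{|Z_i|}\le b$, then
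$\Pr\{|\sum_i(Z_i-\E Z_i)|>N\delta\}\le2e^{-\kappa N}$, where $\kappa>0$ depends
only on $b$ and $\delta>0$.
\item[(F2)] On a separable metric space, weak convergence of probability laws is
determined by a countable family of bounded continuous functions (Varadarajan
1958).
\item[(F3)] \emph{The Vapnik--Chervonenkis theorem} (Dudley 1999), used only for
part 3. Consider the sections of a Borel subset of a product of two Polish spaces.
If they shatter no set of some fixed finite size, then the empirical law of an
i.i.d.\ sample converges almost surely, uniformly over these sections.
\end{itemize}

\subsection*{S.1\quad Proof of Lemma~\ref{l:point}}

Let $u_n\to t$, $u_n'\to t$ and $z_n\to0$. The laws of $Y(u_n)-z_n$ and $Y(u_n')$
both converge to $F_t$. By (A) and (D), $d(u_n,\cdot+z_n)$ and $d(u_n',\cdot)$ both
converge uniformly to $d(t,\cdot)$. Since $\T$ is compact, $d$ is uniformly
continuous.

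Let $f$ be bounded and continuous on $\C$. By (F1) and the Borel--Cantelli lemma,
$P_N(f)-\E P_N(f)\to0$ almost surely. The mean $\E f(\widetilde Y_i)$ depends only
on $T_i$. It tends to $P(f)$ as $T_i\to\infty$, because the times become dense and
the interpolants converge uniformly. By (F2), $P_N\Rightarrow P$ almost surely.

We claim that, almost surely,
\begin{equation}\label{e:moving}
F_{N,u_N}\Rightarrow F_t\quad\text{whenever }u_N\to t.
\end{equation}
This suffices. By (D), $d_N(u_N,\cdot)$ and $d(u_N,\cdot)$ then have the same
uniform limit, also along subsequences, and compactness of $\T$ gives
$\varepsilon_N\to0$.

For the marginals of $P_N$, \eqref{e:moving} follows by applying the continuous
map $(X,u)\mapsto X(u)$ to $P_N\otimes\delta_{u_N}\Rightarrow P\otimes\delta_t$.

For bin laws, write $\widehat F_j(f)=S_j(f)/S_j(1)$, where
\[
S_j(f)=\frac Kn\sum_{i\le N}\sum_{k\le T_i}
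\mathbf 1(t_{i,k}\in B_j)\,f(Y_i(t_{i,k})),\qquad
\E S_j(f)=K\int_{B_j}F_t(f)\,g(t)\dd t.
\]
Let $f$ be continuous with $|f|\le1$. The inner sums $Z_i$ are independent, and
$|Z_i|$ is at most a binomial $(T_i,1/K)$ variable, so $\E e^{|Z_i|}\le e^{2L}$.
Since $K/n\le1/N$, (F1) gives
$\Pr\{\max_j|S_j(f)-\E S_j(f)|>\delta\}\le2Ke^{-\kappa N}$. This is summable by
(B.3). The bins shrink and $t\mapsto F_t(f)$ is continuous, so
\begin{equation}\label{e:bins}
\max_j|S_j(f)-F_{t_j}(f)|\to0\quad\text{almost surely}.
\end{equation}
Now (F2) gives \eqref{e:moving}.\qed

\subsection*{S.2\quad Proof of Lemma~\ref{l:weight}}

\emph{Time weights.} We have
$\sum_j|n_j/n-1/K|=2\max_J\sum_{j\in J}(n_j/n-1/K)$, where $J$ runs over the $2^K$
sets of bins. By (F1) for the $n\ge NK$ observation times, this exceeds $2\delta$
with probability at most $2(2e^{-\kappa N})^K$. Hence, almost surely,
\begin{equation}\label{e:counts}
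\sum_j|n_j/n-1/K|\to0.
\end{equation}
The mean value theorem gives $K|B_j|=1/g(t)+o(1)$, uniformly in $j$ and
$t\in B_j$. Thus $\int|\widehat w-g|\to0$.

Next let $\ell_j$ be $t_{j+1}-t_j$ or $(t_{j+1}-t_{j-1})/2$. The same estimate gives
$\max_j\ell_j=O(1/K)$ and $\sum_j|\ell_j-|B_j||\to0$. Consequently,
\begin{equation}\label{e:flat}
\text{if }w_j\propto a_j\ell_j\text{ and }\frac1K\sum_j|a_j-1|\to0,
\text{ then }\int_\T\Big|\widehat w-\frac1{|\T|}\Big|\to0.
\end{equation}
By \eqref{e:counts}, the choice $a_j=Kn_j/n$ settles the printed time weights.

\medskip\noindent
\emph{Volume weights.} Put $V(b)=\vol\{D(\cdot\,;F_{\mathcal S})>b\}$ and
$\rho_j=(\det\Sigma_{t_j}/\det Q_j)^{1/2}$. By (A) and (D), $V$ is finite on
$(0,\infty)$, and positive and continuous at $\beta$. Affine invariance gives
\[
\rho_jV(\beta+\varepsilon_N)\le v_j\le\rho_jV(\beta-\varepsilon_N).
\]
By \eqref{e:flat}, it is enough to show that the $\rho_j$ are eventually bounded,
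and close to one outside a vanishing fraction of the bins.

Suppose that, along a subsequence, nodes $t_j$ tend to $t$ and unit vectors $e_N$
tend to $e$. By \eqref{e:moving} for bin laws and Fatou's lemma for weak
convergence,
\[
\liminf e_N^\top Q_je_N
=\liminf\frac12\iint\{e_N^\top(x-y)\}^2\dd\widehat F_j(x)\dd\widehat F_j(y)
\ge e^\top\Sigma_te>0.
\]
By compactness, the eigenvalues of all $Q_j$ eventually stay away from zero, so
the $\rho_j$ are bounded.

Let $f$ be a monomial of degree at most two. By mean-square continuity,
$\E S_j(f)-F_{t_j}(f)\to0$ uniformly in $j$. Since $Q_j$ is a continuous function
of these $S_j(f)$, it remains to prove that
\begin{equation}\label{e:moments}
\frac1K\sum_j\min\{1,|S_j(f)-\E S_j(f)|\}\to0\quad\text{almost surely}.
\end{equation}
For $f$ truncated at $\pm M$, where $M$ is a positive integer, this follows from
\eqref{e:bins}. The truncation error is at most $h(y)=(1+|y|^2-M)_+$. Put
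$h_{ik}=h(Y_i(t_{i,k}))$ and $\eta=\E h_{11}$, so that $\eta\to0$ as $M\to\infty$.
Then $K^{-1}\sum_j\E S_j(h)=\eta$, and subadditivity of $\min(1,\cdot)$ gives
\begin{equation}\label{e:tail}
\frac1K\sum_j\min\{1,S_j(h)\}\le\frac1K\sum_{k\le LK}A_k,
\end{equation}
where $A_k=\sup_NA_{k,N}$ and $A_{k,N}=\sum_{i\le N}\min(1,h_{ik}/N)$.

We have $\E A_{k,N}\le\eta$, and $A_{k,N}\le2A_{k,2^q}$ when $2^{q-1}<N\le2^q$.
Summing two geometric series gives
\[
\sum_{q\ge0}\mathrm{var}(A_{k,2^q})
\le\E\sum_{q\ge0}\min(2^q,h_{11}^2/2^q)\le4\eta.
\]
Bounding the largest deviation $|A_{k,2^q}-\E A_{k,2^q}|$ by the root of the sum of
their squares yields $\E A_k\le2\eta+4\sqrt\eta$. Given the curves, the $A_k$ are
i.i.d. By the strong law, the right side of \eqref{e:tail} tends almost surely to
$L\,\E(A_1\mid Y_1,Y_2,\ldots)$. This limit decreases in $M$ and its mean tends to
zero, so it tends to zero almost surely. This proves \eqref{e:moments}.\qed

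\subsection*{S.3\quad Proof of Theorem~\ref{t:main}}

\emph{Part 1.} Since $0\le d\le1$ and $\int\widehat w=1$, every $X\in\C$ satisfies
\[
|\overline{\ID}_N(X)-\ID(X)|\le\varepsilon_N+\int_\T|\widehat w-w|.
\]
The right side tends to zero by the two lemmas. For $\ID_N$ the same bound holds
with the extra term
\[
\max_j\,\sup_{t\in B_j}|d(t_j,X(t_j))-d(t,X(t))|.
\]
As $d$ is uniformly continuous, this term tends to zero uniformly on every
equicontinuous family.

\medskip\noindent
\emph{Part 2.} By continuity of $d$, $m(X)=\inf\{r:\Psi_X(r)>0\}$. If
$m(X)<m(X')$, both depth cdfs vanish below $m(X)$, and $\Psi_X>0=\Psi_{X'}$ on
$(m(X),m(X'))$. Hence $X\prec X'$. It follows that
\begin{equation}\label{e:sandwich}
P\{m(Y)<m(X)\}\le\ED(X)\le P\{m(Y)\le m(X)\}.
\end{equation}
The same inequalities hold for $\ED_N$, with $P_N$ in place of $P$ and
$m_N(X)=\operatorname{ess\,inf}_td_N(t,X(t))$ in place of $m(X)$. Clearly
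$|m_N-m|\le\varepsilon_N$.

Let $H$ and $H_N$ be the cdfs of $m$ under $P$ and $P_N$. Since $m$ is continuous
on $\C$ and $P_N\Rightarrow P$, we have $H_N\Rightarrow H$. Fix $\delta>0$. For
large $N$, both $2\varepsilon_N$ and the L\'evy distance between $H_N$ and $H$ are
below $\delta$. Then, for every $X$, both $\ED_N(X)$ and $\ED(X)$ lie in
\[
\big[\,H\{m(X)-2\delta\}-\delta,\ H\{m(X)+2\delta\}+\delta\,\big].
\]
This interval has length at most
$2\delta+\sup_r\{H(r+2\delta)-H(r-2\delta)\}$, which decreases to the largest jump
of $H$ as $\delta\downarrow0$.

\medskip\noindent
\emph{Part 3.} The map $(X,r)\mapsto\Psi_X(r)$ is Borel, and by right continuity
$r^*$ is an infimum over rationals. The printed relations $\prec$ and $\succeq$ are
therefore Borel. By (F3), it suffices to show that the sets $\{Z:X\succeq Z\}$
shatter no three curves $Z_1,Z_2,Z_3$.

Otherwise there are $X_1,X_2,X_3$ with $X_a\succeq Z_b$ exactly when $a\ne b$.
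These six relations link the six curves in a cycle. They are not all ties, since
$X_1\not\succeq Z_1$. Let $r\in(0,1)$ be the smallest $r^*$ among the strict ones,
so that all six depth cdfs agree below $r$. Put $x_a=\Psi_{X_a}(r)$ and
$z_b=\Psi_{Z_b}(r)$. Then $x_a\le z_b$ for all $a\ne b$, strictly for some pair.
Also $z_b\le x_b$, since $X_b\not\succeq Z_b$. Thus
$x_a\le z_b\le x_b\le z_a\le x_a$ for all $a\ne b$, contradicting the strict
inequality. For the formula $1-P(X\prec Y)$, the same argument applies to the sets
$\{Z:X\prec Z\}$ with the inequalities reversed.\qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Claeskens, G., Hubert, M., Slaets, L. and Vakili, K. (2014). Multivariate
functional halfspace depth. \emph{Journal of the American Statistical
Association}, 109, 411--423.

Dudley, R. M. (1999). \emph{Uniform Central Limit Theorems}. Cambridge University
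Press.

Fraiman, R. and Muniz, G. (2001). Trimmed means for functional data. \emph{Test},
10, 419--440.

Gijbels, I. and Nagy, S. (2015). Consistency of non-integrated depths for
functional data. \emph{Journal of Multivariate Analysis}, 140, 259--282.

Mosler, K. and Polyakova, Y. (2012). General notions of depth for functional data.
arXiv:1208.1981.

Nagy, S., Gijbels, I. and Hlubinka, D. (2016). Weak convergence of discretely
observed functional data with applications. \emph{Journal of Multivariate
Analysis}, 146, 46--62.

Nagy, S., Gijbels, I., Omelka, M. and Hlubinka, D. (2016). Integrated depth for
functional data: statistical properties and consistency. \emph{ESAIM: Probability
and Statistics}, 20, 95--130.

Narisetty, N. N. and Nair, V. N. (2016). Extremal depth for functional data and
applications. \emph{Journal of the American Statistical Association}, 111,
1705--1714. arXiv:1511.00128.

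Qu, Z., Dai, W. and Genton, M. G. (2022). Global depths for irregularly observed
multivariate functional data. arXiv:2211.15125.

Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures
with applications. \emph{Annals of Mathematical Statistics}, 33, 659--680.

Varadarajan, V. S. (1958). On the convergence of sample probability distributions.
\emph{Sankhy\=a}, 19, 23--26.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University
Press.

\endgroup
\end{document}
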